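# When Can the Server Stop? Certifying Distributed Newton's Method Against Any Number of Byzantine Attackers

Claude

*Autonomous unpublished manuscript*

Abstract—**Byzantine-robust Newton methods are meant to run until the iterate is close to the population minimizer, an event that the server cannot observe. We ask when a server with a small clean dataset can certify this event. The certificate must remain valid if every worker is an attacker, and it must be issued if few are. We answer the question for least squares with $d$ parameters, condition number $\kappa$, $N$ samples at the workers and $n$ clean samples at the server. Our algorithm, the Newton audit, uses the clean data to simulate a few Newton steps with an inverse Hessian supplied by the workers. That matrix is neither trusted nor verified. We prove a matching lower bound for all interactive protocols, already for Gaussian data. Together, the bounds determine the best certifiable accuracy up to constant factors when $n$ is below a constant fraction of $d$ and polynomially smaller than $N$. Untrusted samples turn out to replace clean ones in discrete steps, indexed by the number of simulated Newton iterations.**

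## I. Introduction

Large learning problems are commonly solved by a parameter server and many workers, each holding part of the data. Communication is expensive in such systems. Second-order methods such as DANE [2] and GIANT [3] therefore use local Hessians to reduce the number of rounds.

Some workers may be Byzantine attackers. Robust gradient methods for an honest majority were developed in [4]–[6], and robust methods that use curvature in [7]–[9]. Cao and Lai [1] proposed two robust versions of GIANT. Their MNM algorithm takes geometric medians and needs an honest majority. Their CNM algorithm compares messages with a gradient and a Newton direction computed from $n$ clean samples at the server. It allows any number of attackers, but its guaranteed error is of order $\sqrt{d/n}$, the rate of the clean data alone. Semi-verified learning [10] does better if a fraction of the sources is known to be honest.

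Both algorithms of [1] loop until $\|\theta_t-\theta^*\|\le\epsilon$. The server knows neither $\theta^*$ nor the number of attackers. For which $\epsilon$ can it safely decide that this moment has come?

This is a problem of PAC verification in the sense of Goldwasser et al. [11]. Mutreja and Shafer [12] proved a lower bound of order $\sqrt d$ on the verifier's sample size for classes of VC dimension $d$. Their bound does not depend on how much data the prover has. Provers with few samples are studied for other tasks in [13], [14].

Without a prover, the problem is to estimate the strength of a regression signal. For a known Hessian, about $\sqrt d$ samples are necessary and sufficient at constant accuracy [15], [16]. For an unknown Hessian, Kong and Valiant [17] use polynomials whose degree grows like $\sqrt\kappa$, so their sample size approaches $d$. They also prove lower bounds, and show that a *trusted* approximate Hessian helps. In our problem the only approximate Hessian comes from the parties being checked.

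In this paper, we determine the smallest certifiable radius $\epsilon$ for least squares. Let $h$ be the strong convexity constant and $\sigma^2$ the noise bound. For $n$ below a constant fraction of $d$, and $N/n$ at least a fixed power of $d$, the smallest value of $h\epsilon^2/\sigma^2$ is

$$r^*\asymp\min\left\{1,\ \frac dN+\kappa\min_{k\ge1}\left[\Big(\frac dN\Big)^k+\frac1{\sqrt d}\Big(\frac dn\Big)^k\right]\right\}.\tag{1}$$

The term $d/N$ is the cost of learning, and the rest is the cost of certifying. To our knowledge, this trade-off has not been studied before.

The upper bound comes from simulating $k-1$ Newton steps on the clean data. With honest workers, each step multiplies the squared residual by about $d/N$ and the sampling noise by about $d/n$. Products of independent sample Hessians appear in [17] and in higher-order influence functions [18], [19]. Bounding the remainder by the smallest eigenvalue is classical [20]. The new difficulty is that a false inverse Hessian can make the noise arbitrarily large. We design the statistics so that large noise leads to rejection.

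The lower bound is our main technical contribution. We hide a direction of low curvature at the end of a chain of random regressions. Each link is as strong as the workers' own estimation error, and each link weakens the server's knowledge of the direction by a further factor $n/d$. The last step uses the standard second moment method for a negatively spiked covariance [21]. As in [11], [12], the attackers run the honest protocol on fabricated data.

Section II gives the model and Section III the algorithms. Section IV states the guarantees and the lower bound, Section V evaluates them in an example, and Section VI concludes. All proofs are in the appendices.

## II. Model

A sample $X=(x,y)\in\mathbb R^d\times\mathbb R$ has an unknown distribution $\mathcal D$. The population risk is

$$F(\theta)=\tfrac12\mathbb E(x^T\theta-y)^2,$$

with minimizer $\theta^*$ and Hessian $H=\mathbb Exx^T$. We write $\Sigma=\mathbb EXX^T$ and $\|v\|_A^2=v^TAv$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|T\|_{L_s}=(\mathbb E|T|^s)^{1/s}$.

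**Assumption 1.** *For known $h$, $M$ and $\sigma$, we have $hI\preceq H\preceq MI$ and $\mathbb E(x^T\theta^*-y)^2\le\sigma^2$. We take $\kappa=M/h\ge16$.*

**Assumption 2.** *For a fixed $K\ge2$, $\mathbb E\exp(\langle v,X\rangle^2/K^2)\le2$ whenever $\|v\|_\Sigma\le1$.*

Every centered Gaussian distribution satisfies Assumption 2. The positive constants $c,C$ depend only on $K$, while $c_k,C_k$ may also depend on $k$. They can change from line to line.

There are $m$ workers, and worker $j$ holds a set $\mathcal S_j$ of $N/m$ samples. The server holds a clean set $\mathcal S_0$ of $n\le N$ samples. All samples are independent. Attackers may collude and send arbitrary messages. They know $\mathcal D$ and all the workers' data, but learn about $\mathcal S_0$ and the server's coins only through its messages.

A protocol is any interaction in which the server either stops with an output $\theta$ or never does. Fix $\bar q\le m/3$ with $\log\binom m{2\bar q}\le d$. The last condition is automatic if $m\le d$ or $\bar q=0$.

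**Definition 1.** *A protocol certifies radius $\epsilon$ if the following hold for every $\mathcal D$ satisfying Assumptions 1 and 2.*

1. *Safety: under any attack by any number of workers, the probability of stopping with $\|\theta-\theta^*\|>\epsilon$ is at most $0.1$.*
2. *Termination: if at most $\bar q$ workers attack, the server stops with probability at least $0.9$.*

We put $r=h\epsilon^2/\sigma^2$. Our goal is to find $r^*$, the infimum of $r$ over all certifiable radii.

For a candidate $\theta$, let $g=\nabla F(\theta)$. The squared Newton decrement is

$$\lambda^2=g^TH^{-1}g=\|\theta-\theta^*\|_H^2=2(F(\theta)-F(\theta^*))\ge h\|\theta-\theta^*\|^2.\tag{2}$$

Our algorithm certifies the stronger statement $\lambda^2\le h\epsilon^2$. Our results therefore also determine the best certifiable excess risk.

## III. Algorithms

The server first obtains a *proposal* $(\theta,P)$, where $\theta$ is a candidate and the symmetric matrix $P$ is a claimed inverse Hessian. It then audits the proposal using $\mathcal S_0$.

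### A. Forming a Proposal

Let $\Delta=C\sqrt{d/N}$. Algorithm 1 is a standard search for a consistent subset of workers. For $\bar q=0$, the server can simply average.

**Algorithm 1: Proposal**

**Worker $j$:**

1. If honest, sends $|\mathcal S_j|^{-1}\sum_{X\in\mathcal S_j}XX^T$.

**Parameter server:**

1. For a set $U$ of workers, lets $\Sigma_U$ be the average of their messages.
2. Finds $m-\bar q$ workers and a matrix $\bar\Sigma\succeq0$ such that $(1-\Delta)\bar\Sigma\preceq\Sigma_U\preceq(1+\Delta)\bar\Sigma$ for every set $U$ of $m-2\bar q$ of those workers.
3. Sets $P=\bar\Sigma_{xx}^{-1}$ and $\theta=P\bar\Sigma_{xy}$. If step 2 or the inversion fails, gives no output.

### B. The Newton Audit

From a block of $3b$ clean samples and independent uniform signs $\varsigma_i$, the server forms

$$\hat\Sigma=\frac1b\sum_{i=1}^b\left(X_iX_i^T+\varsigma_iX_{b+i}X_{2b+i}^T\right).\tag{3}$$

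The second term is deliberate noise. It keeps the variance of $u^T\hat\Sigma v$ from degenerating in directions chosen by the attackers.

Let $\hat H=\hat\Sigma_{xx}$, and let $\hat g$ be the first $d$ coordinates of $\hat\Sigma\,(\theta,-1)$. These are unbiased for $H$ and $g$. A Newton step $\theta\mapsto\theta-Pg$ multiplies the gradient by $A=I-HP$, which the server estimates by $\hat A=I-\hat HP$.

Fix an order $k\ge1$. From $2k$ separate blocks, the server obtains independent $\hat g,\hat g',\hat A_1,\dots,\hat A_{2k-2}$ and computes

$$\begin{aligned}T_\ell&=\hat g'^TP\hat A_\ell\cdots\hat A_1\hat g,\qquad 0\le\ell\le2k-3,\\ T_{2k-2}&=h^{-1}\big\langle\hat A_{2k-2}\cdots\hat A_k\hat g',\ \hat A_{k-1}\cdots\hat A_1\hat g\big\rangle.\end{aligned}\tag{4}$$

Empty products are the identity. The first line measures the progress of $k-1$ Newton steps, and the second measures the gradient that remains.

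**Algorithm 2: Newton audit of order $k$**

**Parameter server:**

1. Sets $R=\lceil3/\pi_k\rceil$, with $\pi_k$ from Lemma 2, and $b=\lfloor n/(6kR)\rfloor$.
2. Computes (4) $R$ times, using disjoint blocks.
3. Accepts, and stops with output $\theta$, if every computed statistic has absolute value at most $h\epsilon^2/(4k)$.

We also use two variants of the audit of order one, in which $T_0$ is replaced by another statistic.

- The *loss audit* uses $(\theta,-1)^T\hat\Sigma\,(\theta,-1)$.
- The *large-sample audit* first spends half of $\mathcal S_0$ on an ordinary sample Hessian $H_0$. On the other half it uses $2\hat g'^TH_0^{-1}\hat g$.

## IV. Performance Analysis

### A. Guarantee of the Newton Audit

For $\eta\le1$, call a proposal *$\eta$-accurate* if

$$\|\theta-\theta^*\|_H\le\eta\sigma,\qquad\|I-H^{1/2}PH^{1/2}\|\le\eta.$$

**Proposition 1.** *If $N\ge Cd$ and at most $\bar q$ workers attack, Algorithm 1 returns a $C\sqrt{d/N}$-accurate proposal with probability at least $0.99$.*

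*Proof.* See Appendix A. □

Safety rests on two facts that hold for every proposal, however false. First, the means of the statistics account for the whole decrement.

**Lemma 1.** *For every $\theta$ and every symmetric $P$, $\ \lambda^2\le\sum_{\ell=0}^{2k-2}\mathbb ET_\ell$.*

*Proof.* See Appendix B. □

Second, a large mean cannot be hidden by a large variance.

**Lemma 2.** *There is $\pi_k>0$, depending only on $k$ and $K$, such that for every proposal and every $\ell$,*

$$\Pr\{|T_\ell|\ge|\mathbb ET_\ell|/2\}\ge\pi_k.$$

*Proof.* See Appendix C. □

We thus need to bound the noise only for accurate proposals.

**Lemma 3.** *If the proposal is $\eta$-accurate and $b\le d$, then for every $\ell$,*

$$\|T_\ell\|_{L_2}\le C_k\sigma^2\left[\eta^2+\kappa\eta^{2k}+\kappa(d/b)^k/\sqrt d\right].$$

*Proof.* See Appendix D. □

**Theorem 1.** *Let the proposal be independent of $\mathcal S_0$ and the server's coins. In each case below, a proposal with $\lambda^2>h\epsilon^2$ is accepted with probability at most $0.06$, and an $\eta$-accurate proposal is accepted with probability at least $0.94$.*

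1. *The audit of order $k$, if $C_k\le n\le d$ and $r\ge C_k[\eta^2+\kappa\eta^{2k}+\kappa(d/n)^k/\sqrt d]$.*
2. *The loss audit, if $n\ge C$ and $r\ge C$.*
3. *The large-sample audit, if $n\ge Cd$ and $r\ge C(\eta^2+\sqrt d/n)$.*

*Proof.* See Appendix E. □

The theorem does not depend on how the proposal was produced. In particular, $\theta$ may be an iterate of MNM or CNM, provided that the audit's samples were not used to compute it.

### B. Lower Bound for All Protocols

We construct two random Gaussian distributions $\mathcal D_0$ and $\mathcal D_1$ with distant minimizers. Rescaling $x$ and $y$ does not change $r^*$, so we take

$$\sigma=1,\qquad M=4,\qquad h=\delta/4,\qquad\delta=16/\kappa.$$

Fix $k\ge1$, and let $J=k-1$ and $p=\lfloor d/k\rfloor$. Split $x$ into blocks $x^{(1)},\dots,x^{(k)}\in\mathbb R^p$. Any leftover coordinates are independent standard normals and will be ignored. Choose $\beta,\gamma\in(0,1]$ and put $\tau=\gamma/\sqrt p$.

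*The chain.* For $0\le j<J$, let

$$B_j=\bar B_j+\tau G_j\in\mathbb R^{p\times(1+jp)},$$

where all entries of $\bar B_j/\tau$ and $G_j$ are independent standard normals. The matrices $\bar B=(\bar B_j)$ will contain everything that the workers can learn. The matrices $G=(G_j)$ are what they cannot learn. Under both distributions, $y\sim\mathcal N(0,1)$, $w_0=\beta y$, and

$$x^{(j+1)}=B_jw_j+\xi_{j+1},\qquad w_{j+1}=(w_j,x^{(j+1)}),\qquad0\le j<J,\tag{5}$$

with independent $\xi_j\sim\mathcal N(0,I_p)$.

*The hidden direction.* Let $a_0=1$ and

$$\tilde a_{j+1}=\frac1{\sqrt p}\left(-p\tau a_j-\bar B_j^TG_ja_j,\ \ G_ja_j\right),\qquad a_{j+1}=\frac{\tilde a_{j+1}}{\max\{1,\|\tilde a_{j+1}\|\}}.\tag{6}$$

Let $\alpha_j$ be the first coordinate of $a_j$. For a constant $c_k^\circ\le1$ fixed in Appendix G, define

$$\mathcal G=\Big\{\sum_j\|B_j\|\le0.1,\ \ |\alpha_J|\ge c_k^\circ\gamma^J\Big\}.$$

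Given $\zeta>0$, put $t=\zeta/(\beta\alpha_J)$ on $\mathcal G$ and $t=0$ otherwise.

*The last block.* Let $u$ be an independent uniform unit vector in $\mathbb R^p$. Under $\mathcal D_0$ we set $x^{(k)}=\xi_k$. Under $\mathcal D_1$ we set

$$x^{(k)}=t\langle a_J,w_J\rangle u+\big(I-(1-\delta)uu^T\big)^{1/2}\xi_k.\tag{7}$$

The feature $\langle u,x^{(k)}\rangle$ is now an almost noiseless linear combination of the earlier variables, in which $y$ has coefficient $\zeta$. This moves the minimizer.

The key step is to show that the server knows very little about the values of this combination on its own samples. Let $W_j$ be the matrix whose $n$ rows are the server's copies of $w_j$, and let $z_j=W_ja_j$. Draw $G'$ independently from the conditional law of $G$ given $(\bar B,W_J)$. Define $a_j'$ by (6) with $G'$ in place of $G$, and let $z_j'=W_ja_j'$. Let $E_0$ be the sure event, and let $E_j=\{\tau\|W_{j-1}\|\le1\}$ for $j\ge1$.

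**Lemma 4.** *Suppose that $n\le p$ or $J=0$. Put $\mu=\beta^2n(\gamma^2n/p)^J$. For every even $s$ with $2\le s\le2n$,*

$$\big\|\langle z_J,z_J'\rangle\mathbf 1_{E_J}\big\|_{L_s}\le C_k\left(\mu+\sqrt{ns}\right).$$

*Proof.* See Appendix F. □

Each link costs a factor of order $\gamma^2$ in the squared coefficient of $y$, but it multiplies $\mu$ by $\gamma^2n/p$. This difference produces the powers of $d/n$ in (1).

**Proposition 2.** *For a sufficiently small $c_k$, suppose that $\gamma\le c_k$, $n\le c_kp$ and*

$$\zeta^2=\min\left\{\delta,\ c_k\beta^2\gamma^{2J},\ c_k(p/n)^k/\sqrt p\right\}.\tag{8}$$

*Then $\Pr\{\mathcal G\}\ge0.99$, and the following hold.*

1. *On $\mathcal G$, both distributions satisfy Assumptions 1 and 2. The minimizer for $\mathcal D_0$ has last block zero and $H$-norm at most $\beta$. The last block of the minimizer for $\mathcal D_1$ has norm at least $\zeta/(3\delta)$.*
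2. *The laws of $(\bar B,\mathcal S_0)$ under $\mathcal D_0$ and $\mathcal D_1$, averaged over $G$ and $u$, have total variation distance at most $0.1$.*

*If $k=\beta=\delta=1$, no condition on $n$ is needed.*

*Proof.* See Appendix G. □

For $\tau$ a small multiple of $N^{-1/2}$, a convincing dataset for all the workers can be fabricated from $\bar B$ alone. This gives the lower bound.

**Theorem 2.** *Let $k\ge1$ and $N\ge C_kd$. If $n\le c_kd$, then*

$$r^*\ge c_k\min\left\{1,\ \kappa\Big(\frac dN\Big)^{k-1},\ \frac\kappa{\sqrt d}\Big(\frac dn\Big)^k\right\}.\tag{9}$$

*For every $n\le N$, we also have $r^*\ge c\,(d/N+\min\{1,\sqrt d/n\})$. Both bounds hold even for Gaussian $\mathcal D$ and $\bar q=0$.*

*Proof.* See Appendix H. □

The same construction shows what is lost if the matrix $P$ is omitted. The next statement is a version, for our problem, of the lower bounds in [17].

**Corollary 1.** *Let $0<\eta\le1$, $n\le d^{1-\nu}$ for a fixed $\nu>0$, and $d$ be large. Consider a test that sees only $\theta$ and $\mathcal S_0$. Suppose it accepts with probability at least $0.9$ whenever $\|\theta-\theta^*\|_H\le\eta\sigma$, and with probability at most $0.1$ whenever $\|\theta-\theta^*\|>\epsilon$. Then $r\ge c_\nu\min\{1,\kappa\eta^2\}$.*

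*Proof.* See Appendix H. □

By Theorem 1, an untrusted inverse Hessian can remove this factor $\kappa$.

### C. The Optimal Radius

**Theorem 3.** *Fix $\nu>0$. The following hold for $N\ge Cd$, with all constants depending only on $\nu$ and $K$.*

1. *If $C\le n\le cd$ and $N\ge d^\nu n$, then $r^*$ satisfies (1).*
2. *If $Cd\le n\le N$, then $r^*\asymp d/N+\sqrt d/n$.*

*Proof.* See Appendix I. □

One message from each worker is therefore as good as unlimited interaction. Also, the condition number disappears abruptly when $n$ passes the order of $d$. For very large $N$ and $\kappa\le\sqrt d$, the value of $r^*$ drops there from order $\kappa/\sqrt d$ to order $1/\sqrt d$.

## V. Numerical Example

The numbers in this section are evaluations of Theorem 3, not simulations. Let $N=d^{1+\nu}$ and $\kappa=d^{e_1}$, and let the target $r$ be a large constant times $d^{-e_2}$. Assume that the exponents are fixed and positive, with $e_2\le\nu$ and $e_1+e_2<1/2$.

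In (1), the order $k$ must be large enough that $\kappa(d/N)^k\lesssim r$, and any larger order only adds noise. The necessary and sufficient clean sample size is thus

$$n\asymp d^{\,1-(1/2-e_1-e_2)/k},\qquad k=\left\lceil\frac{e_1+e_2}\nu\right\rceil.$$

For $\kappa=d^{0.15}$ and $r\asymp d^{-0.05}$, this gives the following values.

| Workers' data $N=d^{1+\nu}$ | Order $k$ | Clean samples $n$ |
|---|---|---|
| $1/20\le\nu<1/15$ | 4 | $d^{0.925}$ |
| $1/15\le\nu<1/10$ | 3 | $d^{0.9}$ |
| $1/10\le\nu<1/5$ | 2 | $d^{0.85}$ |
| $1/5\le\nu$ | 1 | $d^{0.7}$ |

In every row the workers already have enough data to reach the target. Additional untrusted data lowers the order of the clean sample size only when $\nu$ crosses a threshold.

## VI. Conclusion

We have determined how accurate a stopping certificate can be when any number of workers may attack. The optimal test simulates Newton's method on the clean data with the workers' inverse Hessian.

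The results concern least squares, and the constants are not optimized. Theorem 3 does not cover $cd<n<Cd$, or $n\le cd$ with $N/n=d^{o(1)}$. Algorithm 1 sends order $d^2$ numbers per worker, and its subset search is exponential in $\bar q$. We do not know whether a few gradients and Newton directions can replace the full matrix.

## Appendix A: Proof of Proposition 1

We use the following consequence of [22, Theorem 5.39]. Under Assumption 2, if $n'\ge d+v$, the second moment matrix of $n'$ samples lies between $(1\pm C\sqrt{(d+v)/n'})\Sigma$ with probability at least $1-2e^{-v}$.

There are at most $e^d$ sets of $m-2\bar q$ workers, and each holds at least $N/3$ samples. Take $v=d+6$. With probability at least $0.99$, the true averages over all these sets lie between $(1\pm\Delta)\Sigma$. We may assume $\Delta\le0.1$.

On this event, $\Sigma$ and any $m-\bar q$ honest workers are feasible in step 2. Conversely, every feasible set contains $m-2\bar q$ honest workers. Hence $\bar\Sigma$ lies between $(1\pm3\Delta)\Sigma$, and $\|I-H^{1/2}PH^{1/2}\|\le5\Delta$.

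Since $\nabla F(\theta^*)=0$, for every $w\in\mathbb R^d$,

$$w^T(\bar\Sigma_{xx}\theta^*-\bar\Sigma_{xy})=(w,0)^T(\bar\Sigma-\Sigma)(\theta^*,-1)\le3\Delta\sigma\|w\|_H.$$

Therefore $\|\theta-\theta^*\|_H\le3\Delta\sigma/(1-3\Delta)\le5\Delta\sigma$.

## Appendix B: Proof of Lemma 1

We have $H^{-1}-A^TH^{-1}A=P+PA$ and $A^TP=PA$. Hence

$$\|A^jg\|_{H^{-1}}^2-\|A^{j+1}g\|_{H^{-1}}^2=g^TP(A^{2j}+A^{2j+1})g.$$

Summing over $0\le j\le k-2$ and using $H^{-1}\preceq I/h$ gives

$$\lambda^2\le\sum_{\ell=0}^{2k-3}g^TPA^\ell g+h^{-1}\|A^{k-1}g\|^2.$$

By independence of the blocks, these terms are the means of the statistics in (4).

## Appendix C: Proof of Lemma 2

Let $T=T_\ell$, and fix all blocks but one. Then $T=T^\circ+u^T\hat\Sigma v$ for a fixed scalar $T^\circ$ and fixed vectors $u,v$. Put $w=\|u\|_\Sigma\|v\|_\Sigma/\sqrt b$. By Assumption 2,

$$\|T\|_{L_2}\le|\mathbb ET|+Cw.$$

Let $V=b^{-1}\sum_i\varsigma_i\langle u,X_{b+i}\rangle\langle v,X_{2b+i}\rangle$. Independence gives $\mathbb EV^2=w^2$ and $\mathbb EV^4\le Cw^4$, so $\mathbb E|V|\ge cw$ by Hölder's inequality. Reversing all the signs negates $V$ and leaves $T-V$ unchanged. The triangle inequality therefore gives $\mathbb E|T|\ge\mathbb E|V|$.

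It follows that $\|T\|_{L_2}\le C_0\|T\|_{L_1}$ in each block separately, where $C_0\ge1$ depends only on $K$. We combine the blocks as in the usual tensorization of hypercontractive inequalities [23]. By Minkowski's integral inequality,

$$\|T\|_{L_2}\le C_0\big\|\|T\|_{L_1(\text{first})}\big\|_{L_2(\text{rest})}\le C_0\big\|\|T\|_{L_2(\text{rest})}\big\|_{L_1(\text{first})}.$$

Induction on the number of blocks gives $\|T\|_{L_2}\le C_0^{2k}\|T\|_{L_1}$. By the Paley–Zygmund inequality, $|T|\ge\mathbb E|T|/2\ge|\mathbb ET|/2$ with probability at least $\pi_k=C_0^{-4k}/4$.

## Appendix D: Proof of Lemma 3

Let $F_1,\dots,F_j$ be independent random matrices, each with at most $d$ rows, such that $F_j\cdots F_1$ is a scalar. Suppose that $\|\mathbb EF_i\|\le\eta$ and $\mathrm{Var}(u^TF_iv)\le\omega\|u\|^2\|v\|^2$ for all $u,v$. Put $D=\eta^2+d\omega$, $v_0=1$ and $v_i=F_iv_{i-1}$.

Conditioning on $v_{i-1}$ gives $\mathbb E\|v_i\|^2\le D^i$. It also shows that $e_i=\sup_{\|u\|\le1}\mathbb E(u^Tv_i)^2$ satisfies $e_i\le\eta^2e_{i-1}+\omega D^{i-1}$. By induction,

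$$\mathbb E(F_j\cdots F_1)^2\le\eta^{2j}+D^j/d.\tag{10}$$

The hypotheses are preserved if a factor is multiplied by a fixed matrix of norm at most one.

Let $S=H^{1/2}PH^{1/2}$, so that $\|S\|\le2$. Consider the factors

$$H^{-1/2}\hat g/\sigma\qquad\text{and}\qquad H^{-1/2}\hat AH^{1/2}=I-H^{-1/2}\hat HH^{-1/2}S.$$

Their means have norm at most $\eta$. We also have

$$\|(\theta,-1)\|_\Sigma^2=\mathbb E(x^T\theta^*-y)^2+\lambda^2\le2\sigma^2.\tag{11}$$

These factors and their transposes therefore satisfy the variance condition with $\omega=C/b$.

For $\ell\le2k-3$, $T_\ell/\sigma^2$ is a product of $\ell+2$ such factors and the fixed matrix $S$. The statistic $T_{2k-2}/\sigma^2$ is a product of $2k$ such factors and $H/h$, whose norm is at most $\kappa$. Since $D\le Cd/b$ and $d/b\ge1$, the lemma follows from (10).

## Appendix E: Proof of Theorem 1

Condition on the proposal, and consider the audit of order $k$. If $\lambda^2>h\epsilon^2$, Lemma 1 gives an $\ell$ with $\mathbb ET_\ell>h\epsilon^2/(2k)$. By Lemma 2, each repetition rejects with probability at least $\pi_k$. The acceptance probability is at most $(1-\pi_k)^R\le e^{-3}<0.05$.

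For an $\eta$-accurate proposal, Markov's inequality bounds the rejection probability by

$$2kR\Big(\frac{4k}{r\sigma^2}\Big)^2\max_\ell\mathbb ET_\ell^2.$$

By Lemma 3, this is at most $0.05$ under the stated condition on $r$.

Appendix C also applies to the statistics of both variants, so it remains to bound their means and $L_2$ norms.

For the loss audit, the equality in (11) shows that the mean is at least $\lambda^2$. For an accurate proposal, the $L_2$ norm is at most $C\sigma^2$.

For the large-sample audit, $H/2\preceq H_0\preceq2H$ with probability at least $0.99$. Given such an $H_0$, the mean is at least $\lambda^2$. For an accurate proposal, (10) with $j=2$ bounds the $L_2$ norm by $C\sigma^2(\eta^2+\sqrt d/n)$.

## Appendix F: Proof of Lemma 4

*Step 1: a Gaussian estimate.* Let $n\le p$. Let $(Y_i,g_i,g_i')\in\mathbb R^n\times\mathbb R\times\mathbb R$, for $i\le p$, be i.i.d. centered jointly Gaussian. Suppose that $\mathrm{Cov}(Y_i)\preceq2I$ and that $g_i,g_i'$ have variances at most one. Put $\varrho=\mathbb Eg_ig_i'$ and

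$$U=p^{-1/2}\sum_i(Y_ig_i-\mathbb EY_ig_i),$$

and define $U'$ in the same way from $g'$. We claim that for $2\le s\le2n$,

$$\|\langle U,U'\rangle\|_{L_s}\le C\left(n|\varrho|+\sqrt{ns}\right).\tag{12}$$

By scaling, it suffices to treat unit variances. Write $g'=\varrho g+\sqrt{1-\varrho^2}\,g''$, with $g''$ standard normal and independent of $g$. Then

$$\langle U,U'\rangle=\varrho\|U\|^2+\sqrt{1-\varrho^2}\,\langle U,U''\rangle.$$

The matrix with columns $Y_i$ can be written as $\psi g^T+\psi''g''^T+Z$, where $\|\psi\|,\|\psi''\|\le\sqrt2$. Here $Z$ is independent of $(g,g'')$ and has i.i.d. Gaussian columns with covariance at most $2I$. Hence $U=V+e$, where

$$V=\frac{Zg}{\sqrt p},\qquad e=\frac{\psi(\|g\|^2-p)+\psi''\langle g,g''\rangle}{\sqrt p}.$$

Similarly, $U''=V''+e''$ with $V''=Zg''/\sqrt p$.

Since $2s\le4n\le4p$, standard Gaussian moment bounds give the following $L_{2s}$ norms: at most $C\sqrt s$ for $\|e\|$ and $\|e''\|$, at most $C\sqrt n$ for $\|V\|$ and $\|V''\|$, and at most $C\sqrt p$ for $\|Z\|$. In particular, $\|U\|^2$ has $L_s$ norm at most $Cn$.

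Given $(Z,g)$, the variable $\langle V,V''\rangle$ is centered Gaussian with standard deviation at most $\|Z\|\|V\|/\sqrt p$. Its $L_s$ norm is thus at most $C\sqrt{ns}$. By Cauchy–Schwarz, the other three terms of $\langle U,U''\rangle$ obey the same bound. This proves (12).

*Step 2: one link.* Condition on $\bar B$. By (5), the likelihood of $W_J$ is a product in which $G_j$ appears only in the factor for block $j+1$ given $W_j$. The $G_j$ are therefore independent under the posterior.

We can thus generate both copies link by link. Given $W_j$, $a_j$ and $a_j'$, draw $G_j$ and put $Y=\tau W_jG_j^T+\Xi$, with $\Xi$ standard Gaussian. The next data block is $W_j\bar B_j^T+Y$. Then draw $G_j'$ from the posterior of $G_j$ given $(W_j,Y)$.

Let $g=G_ja_j$ and $g'=G_j'a_j'$. Conditionally on $W_j,a_j,a_j'$, the triples $(Y_i,g_i,g_i')$ are i.i.d. centered jointly Gaussian, with

$$\mathrm{Cov}(Y_i)=\Psi=I+\tau^2W_jW_j^T,\qquad\mathbb EY_ig_i=\tau z_j,\qquad\mathbb EY_ig_i'=\tau z_j'.$$

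The variables $g_i$ and $g_i'$ have variances at most one and are independent given $Y_i$. Their conditional means are $\tau z_j^T\Psi^{-1}Y_i$ and $\tau z_j'^T\Psi^{-1}Y_i$, so $\varrho=\tau^2z_j^T\Psi^{-1}z_j'$. By (6),

$$W_{j+1}\tilde a_{j+1}=(Yg-p\tau z_j)/\sqrt p=U,$$

and likewise $W_{j+1}\tilde a_{j+1}'=U'$. The normalization in (6) only shrinks these vectors, so $|\langle z_{j+1},z_{j+1}'\rangle|\le|\langle U,U'\rangle|$. On $E_{j+1}$ we have $\Psi\preceq2I$, and (12) applies.

*Step 3: the recursion.* Given $(\bar B,W_j)$, the vectors $z_j$ and $z_j'$ are i.i.d. Let $\mathsf M$ be the conditional mean of $z_j^{\otimes s}$. Since $0\preceq\Psi^{-1}\preceq I$, the conditional moments satisfy

$$\mathbb E(z_j^T\Psi^{-1}z_j')^s=\langle\mathsf M,(\Psi^{-1})^{\otimes s}\mathsf M\rangle\le\|\mathsf M\|^2=\mathbb E\langle z_j,z_j'\rangle^s.$$

Put $o_j=\|\langle z_j,z_j'\rangle\mathbf 1_{E_j}\|_{L_s}$. The event $E_{j+1}\subseteq E_j$ depends only on $W_j$, and $s$ is even. Hence

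$$o_{j+1}\le C\left(n\tau^2o_j+\sqrt{ns}\right).$$

Finally, $\langle z_0,z_0'\rangle/\beta^2$ is $\chi_n^2$, so $o_0\le C\beta^2n$. This settles $J=0$. For $J\ge1$, iterate the recursion using $n\tau^2=\gamma^2n/p\le1$.

## Appendix G: Proof of Proposition 2

*Step 1: the event $\mathcal G$.* A standard Gaussian $n_1\times n_2$ matrix has expected norm at most $\sqrt{n_1}+\sqrt{n_2}$ [22]. By Markov's inequality, with probability at least $0.995$, all $j$ satisfy $\|G_j\|\le C_k\sqrt p$ and $\|\bar B_j\|\le C_k\gamma$. On this event all the $\|\tilde a_{j+1}\|$ are bounded by a constant depending on $k$. For small $\gamma$, we also get $\sum_j\|B_j\|\le0.1$.

Given $G$ and $\bar B_0,\dots,\bar B_{j-1}$, the first coordinate of $\tilde a_{j+1}$ is $-\gamma\alpha_j$ plus a centered Gaussian variable. Every centered Gaussian density is at most $1/(4|v|)$ at a point $v\neq0$. So this coordinate has absolute value below $\gamma|\alpha_j|/(200k)$ with probability at most $1/(200k)$. A union bound gives $\Pr\{\mathcal G\}\ge0.99$ for a suitable $c_k^\circ$ that does not depend on $\gamma$.

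*Step 2: the minimizers.* By (8), for small $c_k$,

$$|t|\le t_0:=\frac\zeta{c_k^\circ\beta\gamma^J}\le1.$$

Work on $\mathcal G$, and let $v=(y,x^{(1)},\dots,x^{(J)})$. By (5), $(I-L)v$ is standard normal for a strictly lower triangular $L$ with $\|L\|\le0.1$ and $\|Le_1\|\le0.1\beta$. The precision matrix $\Omega=(I-L)^T(I-L)$ of $v$ has eigenvalues in $[0.81,1.21]$.

For centered Gaussian data, $\theta^*$ is minus the $xy$ block of the precision matrix divided by its $yy$ entry. Here $\Omega e_1=e_1-(I-L)^TLe_1$ and $\Omega_{yy}\ge1$. The minimizer for $\mathcal D_0$ thus has norm at most $0.11\beta$, so its $H$-norm is at most $\beta$. Its last block is zero.

Put $\phi=t\,\mathrm{diag}(\beta,I)a_J$. This vector has norm at most one and first coordinate $\zeta$. The precision matrix of $\mathcal D_1$ has quadratic form

$$Q(X)=v^T\Omega v+\|(I-uu^T)x^{(k)}\|^2+\big(u^Tx^{(k)}-\phi^Tv\big)^2/\delta.$$

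We have $Q(X)\le(4/\delta)\|X\|^2$. From $(u^Tx^{(k)})^2\le2(u^Tx^{(k)}-\phi^Tv)^2+2\|v\|^2$, we also get $\|X\|^2\le4Q(X)$.

Both covariance matrices therefore have eigenvalues in $[\delta/4,4]$, and so do their submatrices $H$. Since $\mathbb Ey^2=1$, both assumptions hold.

The $yy$ entry of $Q$ is $\Omega_{yy}+\zeta^2/\delta\le3$, and its $(x^{(k)},y)$ block is $-\zeta u/\delta$. This proves part 1.

*Step 3: truncation.* Let

$$\hat z=tz_J\mathbf 1\{E_J,\ \|z_J\|^2\le200n\}.$$

On $\mathcal G$, the rows of $W_J$ have covariance at most $2I$. For $J\ge1$, the conditional mean of $\tau\|W_J\|$ is then at most $C_k\gamma$. Off $\mathcal G$ we have $t=0$. By Markov's inequality, $\Pr\{\hat z\ne tz_J\}\le0.02$. Replacing $tz_J$ by $\hat z$ in (7) thus changes the law of $(\bar B,\mathcal S_0)$ by at most $0.02$.

Define $\hat z'$ from $G'$ in the same way, and let $O=\langle\hat z,\hat z'\rangle$. For $s\le2n$, apply Lemma 4, rounding $s$ up to an even number. For $s>2n$, use $|O|\le200nt_0^2$. For all integers $s\ge1$, we obtain

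$$\|O\|_{L_s}\le C_kt_0^2(\mu+\sqrt n)\sqrt s.\tag{13}$$

*Step 4: the second moment.* The pair $(\bar B,W_J)$ has the same law in both cases. Under $\mathcal D_0$, the last data block $Z\in\mathbb R^{n\times p}$ is standard Gaussian and independent of everything else. The likelihood ratio $\Lambda$ of the truncated alternative is the average, over $u$ and the posterior of $G$, of

$$\Lambda_{u,\hat z}=\frac{d\mathcal N(\hat z,\delta I_n)}{d\mathcal N(0,I_n)}(Zu).$$

Let $u'$ be an independent copy of $u$. Put $\rho=\langle u,u'\rangle$ and $\bar\delta=1-\delta$. Gaussian integration over $Z$ (Mehler's formula) gives

$$\mathbb E_Z\big[\Lambda_{u,\hat z}\Lambda_{u',\hat z'}\big]=(1-\bar\delta^2\rho^2)^{-n/2}\exp\frac{2\rho O-\bar\delta\rho^2(\|\hat z\|^2+\|\hat z'\|^2)}{2(1-\bar\delta^2\rho^2)}.$$

Since $\|\hat z\|^2+\|\hat z'\|^2\ge2|O|$, the exponent is at most $|\rho O|$. By Cauchy–Schwarz,

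$$(\mathbb E\Lambda^2)^2\le\mathbb E(1-\bar\delta^2\rho^2)^{-n}\cdot\mathbb Ee^{2|\rho O|}.\tag{14}$$

The first factor equals one if $\delta=1$. Otherwise, since $1-\rho^2\sim\mathrm{Beta}(\frac{p-1}2,\frac12)$ and $n\le c_kp$, it is at most

$$\prod_{i=1}^n\Big(1+\frac1{p-1-2i}\Big)\le1.01.$$

The variable $\rho$ is independent of $O$, and $\|\rho\|_{L_s}\le C\sqrt{s/p}$. Using (13) and $s!\ge(s/e)^s$, we bound the second factor by

$$\sum_{s\ge0}\left(\frac{C_kt_0^2(\mu+\sqrt n)}{\sqrt p}\right)^s.$$

By (8), both $t_0^2$ and $t_0^2\mu/\sqrt p$ are at most $c_k/(c_k^\circ)^2$. Also, either $n\le p$, or $k=\beta=1$ and $\sqrt n\le\mu$. The sum is therefore at most $1.01$ for small $c_k$.

By (14), $\mathbb E\Lambda^2\le1.01$. The total variation distance is at most $\frac12\sqrt{0.01}+0.02<0.1$, which proves part 2.

## Appendix H: Proofs of Theorem 2 and Corollary 1

*Fabricating the workers' data.* Take $\beta=1$ and $\tau=1/(400\sqrt N)$. Then $\gamma^2$ is of order $d/N$, and it is small because $N\ge C_kd$.

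From $\bar B$ alone, generate $N$ samples as follows. The labels and the last block are independent standard normals. Given the $N$-row matrix $\mathbf W_j$ of the variables $w_j$ generated so far, let block $j+1$ be

$$2\mathbf W_j\bar B_j^T+(I-2\tau^2\mathbf W_j\mathbf W_j^T)^{1/2}\Xi,\tag{15}$$

with a fresh standard Gaussian $\Xi$. Declare failure, and output arbitrary data, if $2\tau^2\|\mathbf W_j\|^2>1$.

We have $2\bar B_j=B_j+(\bar B_j-\tau G_j)$. The matrix in parentheses has i.i.d. $\mathcal N(0,2\tau^2)$ entries and is independent of $B=(B_j)$ and $\mathbf W_j$. Given $B$ and $\mathbf W_j$, the matrix (15) is therefore $\mathbf W_jB_j^T$ plus standard Gaussian noise, exactly as in (5).

So, given $B$, the fabricated data can be coupled to agree with genuine $\mathcal D_0$ data until failure. On $\mathcal G$, genuine data satisfy $\mathbb E\|\mathbf W_J\|\le2\sqrt{2N}$. The failure probability is thus at most $0.01+4\tau\sqrt N=0.02$.

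*Proof of (9).* Suppose that a protocol certifies a radius $\epsilon<\zeta/(6\delta)$. Let $\mathcal E$ be the event that it stops and the last block of its output has norm at most $\epsilon$. Consider three experiments, each averaged over the random parameters.

1. The distribution is $\mathcal D_0$ and all workers are honest. Safety and termination give $\Pr\{\mathcal E\}\ge0.99\cdot0.8>0.79$.
2. The distribution is $\mathcal D_0$, and the workers follow the protocol on fabricated data. The coupling gives $\Pr\{\mathcal E\}\ge0.77$.
3. The distribution is $\mathcal D_1$, and the workers act as in experiment 2. The outcome is the same randomized function of $(\bar B,\mathcal S_0)$, so Proposition 2 gives $\Pr\{\mathcal E\}\ge0.67$.

For each fixed parameter value in $\mathcal G$, experiment 3 is an admissible distribution together with an admissible attack. There, $\mathcal E$ implies $\|\theta-\theta^*\|>\epsilon$. Safety gives $\Pr\{\mathcal E\}\le0.11$, a contradiction.

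Hence $r=\delta\epsilon^2/4\ge\zeta^2/(144\delta)$. Substituting (8) and $\delta=16/\kappa$ proves (9).

*The remaining bounds.* The model with constants $(h,M)$ contains the model with constants $(h,16h)$. The same argument with $k=\beta=\delta=1$ gives $r^*\ge c\min\{1,\sqrt d/n\}$ for every $n$.

The bound $d/N$ is the usual estimation bound. Take $x\sim\mathcal N(0,hI)$, independent $\mathcal N(0,\sigma^2)$ noise, and the prior $\theta^*\sim\mathcal N(0,\sigma^2I/(hN))$. With probability at least $0.99$, the posterior given all $N+n$ samples is Gaussian with covariance at least $c\sigma^2I/(hN)$. It then gives mass at most $0.1$ to any ball of squared radius $c'\sigma^2d/(hN)$. With honest workers, a certifying protocol outputs a point within $\epsilon$ of $\theta^*$ with probability at least $0.8$. Thus $r^*\ge c'd/N$.

*Proof of Corollary 1.* Take $k=\lceil1/(2\nu)\rceil$, $\beta=\eta$, $\gamma=c_k$ and $\theta=0$. Then $(d/n)^k\ge\sqrt d$, so (8) gives $\zeta^2\ge c_\nu\min\{\delta,\eta^2\}$.

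On $\mathcal G$, the test must accept under $\mathcal D_0$ with probability at least $0.9$. If $\epsilon<\zeta/(3\delta)$, it must accept under $\mathcal D_1$ with probability at most $0.1$. This contradicts part 2 of Proposition 2. Hence $r\ge\zeta^2/(36\delta)$, as required.

## Appendix I: Proof of Theorem 3

Algorithm 1 does not use $\mathcal S_0$, so Theorem 1 applies to its proposal. Safety follows from Theorem 1 and (2). Termination follows from Theorem 1 and Proposition 1, with $\eta^2=Cd/N$. The large-sample audit and Theorem 2 now give part 2.

For part 1, put $u_j=(d/N)^j$ and $v_j=(d/n)^j/\sqrt d$. The first sequence decreases and the second increases. Let $k$ be the least positive integer with $u_k\le v_k$, that is, with $(N/n)^k\ge\sqrt d$. Then $k\le\lceil1/(2\nu)\rceil$.

Put $\omega=\min\{u_{k-1},v_k\}$. By monotonicity, $u_j+v_j\ge\omega$ for every $j\ge1$. Theorem 2 gives

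$$r^*\ge c\min\{1,\ d/N+\kappa\omega\}.\tag{16}$$

If $k=1$ and $\omega=1$, the right side of (1) equals one, and the loss audit matches (16).

Otherwise, $u_j+v_j\le2\omega$ for $j=k$ or for $j=k-1\ge1$. The inner minimum in (1) then lies between $\omega$ and $2\omega$. The better of the audit of order $j$ and the loss audit matches (16), which proves (1).
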